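# The number of multipliers in hemivariational-like inequality problems without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahalik, Nahak and Agarwal solve a class of hemivariational-like inequalities with a single multiplier $u^*\in A(u)$, although the $H$-hemicontinuous mapping $A$ may have nonconvex values. We study what survives when their joint monotonicity is replaced by weak-to-norm upper semicontinuity of a compact-valued $A$. The constraint set is a bounded closed convex set of dimension $1\le n\le\infty$ in a reflexive Banach space. If $A$ has at most $q$ values at each point, then a convex combination of $\lceil q/2\rceil$ multipliers solves the problem. This number is optimal on every constraint set with $n\ge q-1$, and so on every infinite-dimensional one. If $n<\infty$, then $n$ multipliers suffice for arbitrary compact values, and this number is also optimal. The counterexamples are Lipschitz and finite-valued, and they violate joint monotonicity by at most $\varepsilon\|u-v\|$.

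*Key Words:* Hemivariational-like inequality, $H$-hemicontinuity, Finite-valued mapping, Carathéodory number, Finite subset space.

*Mathematics Subject Classification:* Primary 49J40, 47H04; Secondary 47J20, 55M20.

## 1 Introduction

Hemivariational inequalities go back to Panagiotopoulos [1] and rest on Clarke's calculus [2]. Existence theorems for set-valued operators usually assume some form of monotonicity; see [3–5]. Mahalik, Nahak and Agarwal [6] recently treated problems driven by a trifunction. Their Theorem 3.1 produces one multiplier that works for all test points, with no convexity assumption on the values of the operator. We ask how many multipliers are needed once monotonicity is removed.

Let $E$ be a real reflexive Banach space and $F$ a real Banach space. Let $C\subset E$ be bounded, closed and convex, of affine dimension $n\in\{1,2,\dots,\infty\}$. The data are
$$A:C\to2^{E^*},\qquad T:E^*\times C\times C\to\mathbb R,\qquad \mu:C\times C\to[-\infty,+\infty],$$
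a kernel $\beta:C\times C\to E$, a linear operator $\gamma:E\to F$, and a locally Lipschitz $J:F\to\mathbb R$. Put
$$h(u,v)=J^\circ(\gamma u;\gamma\beta(v,u))+\mu(u,v).$$
We call $u\in C$ a *$k$-solution* of the generalized hemivariational-like inequality problem (GHLIP) if there are $u_1^*,\dots,u_k^*\in A(u)$ and weights $\lambda_i\ge0$ with sum $1$ such that
$$\sum_{i=1}^k\lambda_iT(u_i^*,u,v)+h(u,v)\ge0,\qquad\forall v\in C.\tag{1.1}$$
Write $\operatorname{co}_kK$ for the set of convex combinations of at most $k$ points of $K$. Three special cases connect (1.1) with earlier work.

(i) For $k=1$, (1.1) is the problem of [6]. It is solved there under the *joint monotonicity* condition
$$T(u^*,u,v)+T(v^*,v,u)\le0,\qquad\forall(u,u^*),(v,v^*)\in\operatorname{Gr}(A).\tag{1.2}$$

(ii) If $T(u^*,u,v)=\langle u^*,v-u\rangle$ and $h=0$, then (1.1) is the variational inequality for $\operatorname{co}_kA$. For upper semicontinuous $A$ in $\mathbb R^n$ with at most $q$ values, the theorems of Kakutani and Carathéodory solve it with $k=\min\{n+1,q\}$. Bárány and Karasev [7, Theorem 5.4] proved a colorful fixed point theorem with $n+1$ points.

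(iii) If, in (ii), $E$ is a Hilbert space and $A(u)=u-G(u)$ with $G(u)\subset C$, then (1.1) says that $u\in\operatorname{co}_kG(u)$. Strother [8] gave a continuous set-valued self-map of the disc without fixed points. By O'Neill's work [9], continuous maps with at most two values have fixed points, while maps with at most three values need not. These results concern $k=1$.

Under hypotheses (H1)–(H3) below, let $\kappa(C,q)$ be the least $k$ for which every GHLIP on $C$ with $|A(u)|\le q$ has a $k$-solution. We prove that
$$\min\{\lfloor n/2\rfloor+1,\lceil q/2\rceil\}\le\kappa(C,q)\le\min\{n,\lceil q/2\rceil\}.\tag{1.3}$$
Thus $\kappa(C,q)=\lceil q/2\rceil$ whenever $n\ge q-1$. We also prove that $\kappa(C,q)=n$ when $n$ is finite and $q$ is large in terms of $n$. The exact value in the remaining range is left open. We know of no earlier form of the bound $\lceil q/2\rceil$ for $q\ge4$, and of no earlier continuous example requiring $n$ points for $n\ge3$.

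Section 2 collects the tools. Section 3 proves the existence results. Section 4 constructs the counterexamples and derives a fixed point theorem. Section 5 lists what remains open.

## 2 Preliminaries

Let $H$ denote the Hausdorff metric. The mapping $A$ is *$H$-hemicontinuous* if $H(A(u+t(v-u)),A(u))\to0$ as $t\to0^+$ for all $u,v\in C$. Equivalently, $A$ is $H$-continuous on every segment. Convexity of an extended-valued function means convexity of its epigraph. Our hypotheses are as follows.

- **(H1)** $A$ has nonempty norm compact values and is $H$-hemicontinuous. It is upper semicontinuous (u.s.c.) from the weak topology of $C$ to the norm topology of $E^*$.
- **(H2)** $T$ is convex in its third argument and $T(u^*,u,u)=0$. If $u_j^*\to u^*$ and $u_j\rightharpoonup u$, then $\limsup_jT(u_j^*,u_j,v)\le T(u^*,u,v)$.
- **(H3)** $\gamma$ is compact. The kernel $\beta$ is affine in its first argument and weakly continuous in its second, and $\beta(u,u)=0$. The function $\mu(u,\cdot)$ is convex, $\mu(\cdot,v)$ is weakly u.s.c., and $\mu(u,u)=0$.

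Conditions (H2) and (H3) follow from the assumptions of [6, Theorem 3.1]. Norm compactness of the values and upper semicontinuity of $A$ are additional, and they replace (1.2).

The function $J^\circ$ is finite, jointly u.s.c., and sublinear in its second argument [2]. Hence, by (H3), $h(u,u)=0$, $h(u,\cdot)$ is convex, and $h(\cdot,v)$ is weakly sequentially u.s.c.

For a metric space $X$, let $\mathcal F(X)$ be the space of nonempty finite subsets of $X$, with the metric $H$. Let $\mathcal F_q(X)$ consist of those with at most $q$ points. A space is *weakly contractible* if it is nonempty and path connected and all its homotopy groups vanish.

**Lemma 2.1.**

(i) (Tuffley [10]) If $\Gamma$ is a finite connected graph and $q\ge2$, then $\mathcal F_q(\Gamma)$ is $(q-2)$-connected.

(ii) (Curtis and Nhu [11]) If $U\subset\mathbb R^d$ is nonempty, open and connected, then $\mathcal F(U)$ is contractible.

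**Lemma 2.2.**

(i) (McCord [12, Theorem 6]) Let $p:X\to X'$ be continuous. If $p^{-1}(V)\to V$ is a weak homotopy equivalence for every $V$ in some base of open sets of $X'$, then $p$ is a weak homotopy equivalence.

(ii) (A special case of Weiss [13, Lemma 2.2]; see also [14, Section 2.2]) Let $X$ be open in a product $X'\times X''$. If every fibre of the projection $X\to X'$ is weakly contractible, then this projection is a weak homotopy equivalence.

**Lemma 2.3.** *If $A$ satisfies (H1) and has finite values, then it is $H$-continuous.*

*Proof.* Fix $c\in C$. Take any $r>0$ such that distinct points of $A(c)$ are more than $3r$ apart. On a convex neighbourhood $V$ of $c$ in $C$, all values of $A$ lie in the open $r$-neighbourhood of $A(c)$. For $u\in V$ and $y\in A(c)$, the function
$$t\mapsto\operatorname{dist}\big(y,A(c+t(u-c))\big)$$
is continuous on $[0,1]$, vanishes at $0$, and omits $[r,2r]$. It therefore stays below $r$, and so $H(A(u),A(c))<r$. $\square$

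The next lemma serves both the existence theorem and the counterexamples.

**Lemma 2.4.** *Let $D$ be a convex polytope, $X$ a normed space, $B:D\to\mathcal F(X)$ continuous, and $\delta>0$. There exist a triangulation of $D$, a linear order on its vertices, and points $c_p\in D$ indexed by the vertices, for which the sets $K_p=B(c_p)$ have the following properties.*

(a) *If $u$ lies in a simplex with vertex $p$, then $\|u-c_p\|<\delta$ and $H(B(u),K_p)<\delta$.*

(b) *For vertices $p\le p'$ of a common simplex, there is a surjection $\pi_{pp'}:K_p\to K_{p'}$ moving each point by less than $2\delta$.*

(c) *We have $\pi_{pp}=\mathrm{id}$, and $\pi_{p'p''}\pi_{pp'}=\pi_{pp''}$ for $p\le p'\le p''$ in a common simplex.*

*Proof.* For $c\in D$, choose $0<r(c)<\delta$ such that distinct points of $B(c)$ are more than $8r(c)$ apart. Choose an open neighbourhood $U(c)$ of $c$ on which $\|u-c\|<\delta$ and $H(B(u),B(c))<r(c)$. Triangulate $D$ so finely that the closed star of each vertex $p$ lies in some $U(c_p)$. This gives (a).

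Order the vertices so that $r_p=r(c_p)$ is nondecreasing. If $p\le p'$ lie in a common simplex, then $H(K_p,K_{p'})<2r_{p'}$. Each $y\in K_p$ is thus within $2r_{p'}$ of a point $\pi_{pp'}y\in K_{p'}$, and this is the only point of $K_{p'}$ within $4r_{p'}$ of $y$. The same bound on $H$ shows that $\pi_{pp'}$ is onto. Finally, $\pi_{p'p''}\pi_{pp'}y$ is within $2r_{p'}+2r_{p''}\le4r_{p''}$ of $y$, so uniqueness gives (c). $\square$

## 3 Existence results for GHLIP with several multipliers

Assume (H1)–(H3). Since $C$ is weakly compact, $A(C)$ is norm compact, and so is its closed convex hull $Y$. The graph of $A$ is closed for the weak topology on $C$ and the norm topology on $Y$.

Let $P(Y)$ be the compact space of probability measures on $Y$, with the Kantorovich metric. Moving each atom of a finitely supported measure by at most $\delta$ moves the measure by at most $\delta$. For $K\subset Y$, let $P_k(K)$ consist of the measures carried by at most $k$ points of $K$. For closed convex $D\subset C$, with the weak topology, put
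$$Z_k(D)=\{(u,\nu):u\in D,\ \nu\in P_k(A(u))\}.$$
This space is a continuous image of the compact set of tuples $(u,u_1^*,\dots,u_k^*,\lambda)$, so it is compact. It is closely related to the fibrewise joins used in [7]. Define
$$\Psi(u,\nu;v)=\int T(u^*,u,v)\,d\nu(u^*)+h(u,v).$$
This function is convex in $v$ and vanishes at $v=u$. We begin with the usual Fan–Browder reduction.

**Proposition 3.1.** *If GHLIP has no $k$-solution, then there are a polytope $D\subset C$ and a continuous $f:Z_k(D)\to D$ such that $f(u,\nu)\ne u$ everywhere.*

*Proof.* Fix $v\in C$. By (H1)–(H3), the tuples $(u,u_1^*,\dots,u_k^*,\lambda)$ satisfying (1.1) for this $v$ form a weakly sequentially compact subset of $E\times(E^*)^k\times\mathbb R^k$. By the Eberlein–Šmulian theorem, this set is weakly compact. The weak and norm topologies agree on $Y$, so its image in $Z_k(C)$ is compact. Hence $O_v=\{\Psi(\cdot\,;v)<0\}$ is open in $Z_k(C)$.

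By assumption the sets $O_v$ cover $Z_k(C)$. Take a finite subcover $O_{v_1},\dots,O_{v_s}$ and a subordinate partition of unity $(\psi_i)$. Put $D=\operatorname{co}\{v_1,\dots,v_s\}$ and $f=\sum_i\psi_iv_i$. Convexity gives $\Psi(u,\nu;f(u,\nu))<0=\Psi(u,\nu;u)$. $\square$

We now exclude such an $f$ in two situations. The first proof averages over the values of $A$, an idea familiar from [9] and from Darbo's weighted maps [15]. The new point is Step 3, which shows that the averaged chains involve at most half of the permitted number of values.

**Proposition 3.2.** *Let $D\subset C$ be a polytope, and suppose that $|A(u)|\le2k$ on $D$. For every continuous $f:Z_k(D)\to D$, there is $(u,\nu)\in Z_k(D)$ with $f(u,\nu)=u$.*

*Proof.* We may assume $d=\dim D\ge1$. Suppose that $\eta=\min\|f(u,\nu)-u\|>0$. Choose $0<\delta<\eta/2$ so that $f$ changes by less than $\eta/2$ when each argument moves by at most $2\delta$. By Lemma 2.3, we can apply Lemma 2.4 to $A|_D$. Simplices $\sigma=[p_0,\dots,p_r]$ will be written with increasing vertices. The proof has four steps.

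**Step 1. A finite model of $Z_k(D)$.** For a finite set $K$, the space $P_k(K)$ is the $(k-1)$-skeleton of the simplex with vertex set $K$. A map $\pi$ of finite sets induces a simplicial map $\pi_*$ of these skeleta.

Take the disjoint union of the spaces $P_k(K_{p_0})\times\sigma$ over all simplices $\sigma$. Whenever $\tau$ is a face of $\sigma$ with least vertex $p_i$ and $u\in\tau$, identify
$$(\nu,u)\in P_k(K_{p_0})\times\sigma\quad\text{with}\quad\big((\pi_{p_0p_i})_*\nu,u\big)\in P_k(K_{p_i})\times\tau.$$
The quotient $W$ is a finite CW complex whose cells are products of simplices; see [16, Section 4.G]. It has a cellular projection $\operatorname{pr}:W\to D$. Define
$$g\Big(\nu,\sum_lt_lp_l\Big)=\sum_lt_l\,f\big(c_{p_l},(\pi_{p_0p_l})_*\nu\big).$$
By Lemma 2.4(c), this is a well-defined continuous map $g:W\to D$. For $u\in\sigma$, we have
$$\|g(\nu,u)-f(c_{p_0},\nu)\|<\eta/2,\qquad\|u-c_{p_0}\|<\eta/2.$$
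Therefore $g\ne\operatorname{pr}$ everywhere.

**Step 2. A chain map.** All chains have rational coefficients. The oriented $i$-chains of the full simplex on $K$ form the exterior power $\Lambda^{i+1}\mathbb Q^K$. For probability vectors $\nu_0,\dots,\nu_i$ with $i\ge1$,
$$\partial(\nu_0\wedge\dots\wedge\nu_i)=\sum_{a=0}^i(-1)^a\,\nu_0\wedge\dots\widehat{\nu_a}\dots\wedge\nu_i.$$
Let $\widehat W\supset W$ be built as in Step 1, with full simplices in place of their skeleta. For an $i$-chain $x$ on $K_{p_0}$, the cellular boundary is
$$\partial(x\otimes\sigma)=\partial x\otimes\sigma+(-1)^i\Big((\pi_{p_0p_1})_*x\otimes[p_1,\dots,p_r]+\sum_{l=1}^r(-1)^lx\otimes[p_0,\dots,\widehat{p_l},\dots,p_r]\Big).$$
The bracket is absent if $r=0$.

For $a\le i$, let $\nu_a^i\in\mathbb Q^{K_{p_i}}$ be the image under $\pi_{p_ap_i}$ of the uniform probability on $K_{p_a}$. Following the pattern of the Alexander–Whitney formula, put
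$$\Phi(\sigma)=\sum_{i=0}^r(\nu_0^i\wedge\dots\wedge\nu_i^i)\otimes[p_i,\dots,p_r].\tag{3.1}$$
In $\partial\Phi(\sigma)$, deleting $p_i$ from the second factor of the $i$th summand gives
$$(-1)^i(\nu_0^{i+1}\wedge\dots\wedge\nu_i^{i+1})\otimes[p_{i+1},\dots,p_r].$$
This cancels the term obtained by deleting $\nu_{i+1}^{i+1}$ from the next summand. Every other term deletes an index $a\ne i$ from the $i$th summand and has sign $(-1)^a$. For fixed $a$, these terms add up to $(-1)^a\Phi([p_0,\dots,\widehat{p_a},\dots,p_r])$. Hence $\partial\Phi=\Phi\partial$.

Only the summand $i=0$ survives projection to $D$, so $\operatorname{pr}_\#\Phi(\sigma)=\sigma$.

**Step 3. The chains (3.1) lie in $W$.** We show that $\nu_0^i\wedge\dots\wedge\nu_i^i=0$ whenever $i\ge k$. By surjectivity,
$$2k\ge|K_{p_0}|\ge|K_{p_1}|\ge\dots\ge|K_{p_i}|.$$
Suppose that $|K_{p_a}|=|K_{p_{a+1}}|$ for some $a<i$. Then $\pi_{p_ap_{a+1}}$ is a bijection, so $\nu_a^i=\nu_{a+1}^i$ and the wedge vanishes.

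Otherwise the cardinalities strictly decrease, and
$$|K_{p_i}|\le2k-i\le k<i+1.$$
In this case the whole space $\Lambda^{i+1}\mathbb Q^{K_{p_i}}$ is zero.

**Step 4. The contradiction.** Identify the affine hull of $D$ with $\mathbb R^d$, with $0$ interior to $D$. Let $[D]$ be the fundamental chain of the triangulation. The cycle $z=\Phi(\partial[D])$ lies in $W_0=\operatorname{pr}^{-1}(\partial D)$, and it bounds $\Phi([D])$ in $W$. Therefore the map
$$\operatorname{pr}-g:W\to\mathbb R^d\setminus\{0\}$$
sends its homology class to zero.

On $W_0$, the homotopy $\operatorname{pr}-sg$, $0\le s\le1$, never vanishes, because $sg$ is interior to $D$ for $s<1$. Hence $\operatorname{pr}_\#z=\partial[D]$ is null-homologous over $\mathbb Q$ in $\mathbb R^d\setminus\{0\}$. This is false, since $\partial D$ surrounds the origin. $\square$

**Proposition 3.3.** *The conclusion of Proposition 3.2 holds for arbitrary compact values if $\dim D\le k$.*

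*Proof.* Assume $d=\dim D\ge1$, and use affine coordinates $u=(x,t)\in\mathbb R^{d-1}\times\mathbb R$. Let $D'$ be the projection of $D$ to $\mathbb R^{d-1}$, and let $I_x$ be the interval above $x\in D'$. Fix $\delta>0$.

For each $x$, $H$-hemicontinuity gives a partition $t_0<\dots<t_r$ of $I_x$ with gaps less than $\delta$ and
$$H(A(x,t_l),A(x,t_{l+1}))<\delta.$$
Choose successively $y_l\in A(x,t_l)$ with $\|y_{l+1}-y_l\|<\delta$. Let $s_x:\mathbb R\to Y$ interpolate these values linearly and be constant on each side of $I_x$.

By compactness, $x$ has an open neighbourhood $V_x$ in $D'$, of diameter less than $\delta$, such that $I_{x'}\subset(t_0-\delta,t_r+\delta)$ for $x'\in V_x$. Thus, if $u=(x',t)\in D$ and $x'\in V_x$, the pair $(u,s_x(t))$ is within $3\delta$ of the graph of $A$.

Triangulate $D'$ so that the star of each vertex $p$ lies in some $V_{x_p}$. At most $d\le k$ of the barycentric coordinate functions $\phi_p$ are nonzero at any point. Let $\nu_\delta(x,t)$ be the measure that puts mass $\phi_p(x)$ at $s_{x_p}(t)$ for each $p$. Then $\nu_\delta:D\to P_k(Y)$ is continuous.

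By Tietze's theorem and a retraction onto $D$, extend $f$ to a continuous $\tilde f:D\times P(Y)\to D$. Brouwer's theorem gives
$$u_\delta=\tilde f(u_\delta,\nu_\delta(u_\delta)).$$
Along a sequence $\delta\to0$, the points $u_\delta$, the weights and the atoms all converge. The graph of $A$ is closed, so the limit $(u,\nu)$ lies in $Z_k(D)$. It satisfies $f(u,\nu)=u$. $\square$

**Theorem 3.1.** *Assume (H1)–(H3), and let $k\ge1$. If $|A(u)|\le2k$ for every $u\in C$, or if $\dim C\le k$, then GHLIP has a $k$-solution.*

*Proof.* Otherwise Proposition 3.1 contradicts Proposition 3.2 or Proposition 3.3. $\square$

The coercivity argument of [6, Theorem 4.1] carries over to several multipliers.

**Corollary 3.1.** *Let $C$ be closed, convex and unbounded, and let $u_0\in C$. Assume (H1)–(H3) on every $C_r=\{u\in C:\|u-u_0\|\le r\}$. Suppose there is $r_0>0$ such that each $u\in C\setminus C_{r_0}$ admits $v_0\in C$ with $\|v_0-u_0\|<\|u-u_0\|$ and*
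$$T(u^*,u,v_0)+h(u,v_0)\le0,\qquad\forall u^*\in A(u).$$
*Then the assertion of Theorem 3.1 holds.*

*Proof.* Take $r>r_0$ and a $k$-solution $u$ on $C_r$, with measure $\nu$. Some $v_0\in C$ satisfies $\|v_0-u_0\|<r$ and $\Psi(u,\nu;v_0)\le0$. Indeed, take $v_0=u$ if $\|u-u_0\|<r$, and use the hypothesis otherwise. If $\Psi(u,\nu;v)<0$ for some $v\in C$, then $\Psi(u,\nu;\cdot)$ is negative on $(v_0,v]$ by convexity. This segment meets $C_r$, a contradiction. $\square$

**Remark 3.1.** Both bounds depend on $H$-hemicontinuity. Let $a_0,\dots,a_n$ be the vertices of a simplex centred at $0\in\mathbb R^n$, and let $A(u)$ consist of the $a_i$ maximizing $\langle a_i,u\rangle$. This mapping is u.s.c. and monotone. Consider its variational inequality on the unit ball. The test point $v=0$ excludes every $u\ne0$, and at $u=0$ all $n+1$ values are needed.

## 4 Nonexistence results for GHLIP with fewer multipliers

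We first build examples in Euclidean space, whose norm is written $|\cdot|$. We then transfer them to an arbitrary constraint set. We use repeatedly that $K\mapsto\operatorname{co}_kK$ is nonexpansive for $H$.

**Definition 4.1.** A *$(k,q)$-field* on $\mathbb R^d$ is an $H$-Lipschitz mapping $B:\mathbb R^d\to\mathcal F_q(\mathbb R^d)$ such that
$$H(B(w),\{w\})\le\tfrac14\quad\text{and}\quad0\notin\operatorname{co}_kB(w),\qquad\forall w\in\mathbb R^d.$$

**Lemma 4.1.** *Let $B_0:[-1,1]^d\to\mathcal F(\mathbb R^d)$ be continuous, with $H(B_0(w),\{w\})\le\frac15$ and $0\notin\operatorname{co}_kB_0(w)$ for all $w$. Then $\mathbb R^d$ carries a $(k,q)$-field for some $q$. If $|B_0(w)|\le q'$ everywhere, one can take $q=q'$.*

*Proof.* Choose $\delta>0$ with
$$3\delta<\min\Big\{\tfrac1{20},\ \min_w\operatorname{dist}(0,\operatorname{co}_kB_0(w))\Big\},$$
and apply Lemma 2.4 to $B_0$. For $w=\sum_lt_lp_l$ in a simplex $[p_0,\dots,p_r]$, put
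$$B_1(w)=\Big\{\sum_lt_l\,\pi_{p_0p_l}y:y\in K_{p_0}\Big\}.$$
By Lemma 2.4(b) and (c), these formulas agree on common faces. On each simplex, $B_1$ is a finite union of affine maps. It is therefore $H$-Lipschitz on the cube, with at most $q=\max_p|K_p|$ values. Moreover, $H(B_1(w),B_0(w))\le3\delta$. Hence $H(B_1(w),\{w\})\le\frac14$ and $0\notin\operatorname{co}_kB_1(w)$.

Take a Lipschitz $\chi:\mathbb R^d\to[0,1]$ equal to $1$ for $|w|\le\frac12$ and to $0$ for $|w|\ge1$. Set
$$B(w)=w+\chi(w)(B_1(w)-w),$$
with $B(w)=\{w\}$ outside the cube. For $|w|>\frac12$, the convex hull of $B(w)$ lies within $\frac14$ of $w$ and so misses $0$. Thus $B$ is a $(k,q)$-field. $\square$

**Proposition 4.1.** *For every $k\ge1$, there is a $(k,2k+1)$-field on $\mathbb R^{2k}$.*

*Proof.* Put $q=2k+1$, and triangulate $[-1,1]^{2k}$ with mesh less than $\frac1{10}$. Let $\Gamma$ be the $1$-skeleton, and let $\Gamma_\sigma$ be the $1$-skeleton of a simplex $\sigma$.

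We construct a continuous mapping $S$ on the cube with $S(\sigma)\subset\mathcal F_q(\Gamma_\sigma)$ for every $\sigma$. At vertices, put $S(p)=\{p\}$. Suppose that $S$ is defined on the boundary of an $r$-simplex $\sigma$. Since $r-1\le2k-1=q-2$, Lemma 2.1(i) extends it over $\sigma$ with values in $\mathcal F_q(\Gamma_\sigma)$.

The set $\operatorname{co}_k\Gamma$ is a finite union of polytopes with at most $2k$ vertices each, so it has measure zero in $\mathbb R^{2k}$. Choose $a\notin\operatorname{co}_k\Gamma$ with $|a|<\frac1{10}$. Lemma 4.1 applies to $B_0(w)=S(w)-a$. $\square$

To lower the dimension from $2k$ to $k+1$, we need a general position lemma for finite sets. An *obstacle* in $\mathbb R^d$ is a pair $(X,j)$, where $j\ge1$ is an integer and $X$ is a closed subset of an affine subspace of dimension at most $d-j-1$. We call $j$ its *order*.

Given a finite family $\mathcal O$ of obstacles, a finite set $K$ is *free* if
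$$\operatorname{co}_jK\cap X=\emptyset,\qquad\forall(X,j)\in\mathcal O.$$
The free sets in $\mathcal F(U)$ form an open subspace $\mathcal F_{\mathcal O}(U)$. Subsets of free sets are free.

**Lemma 4.2.** *If $U\subset\mathbb R^d$ is nonempty, open and connected, then $\mathcal F_{\mathcal O}(U)$ is weakly contractible.*

*Proof.* We use induction on the largest order in $\mathcal O$, taken to be $0$ for the empty family. That case is Lemma 2.1(ii).

Each $X$ is closed and lies in an affine subspace of codimension at least two. Removing all these sets from $U$ leaves a nonempty connected open set and does not change $\mathcal F_{\mathcal O}(U)$. We may therefore assume that $U$ misses every $X$.

**Step 1. Adding points inside one ball.** Let $V\subset U$ be an open ball, and let $R$ be a finite free set disjoint from $V$, possibly empty. For $(X,j)\in\mathcal O$ and $Q\subset R$ with $1\le|Q|\le j-1$, put
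$$X_Q=\{x\in\mathbb R^d:\operatorname{co}(Q\cup\{x\})\cap X\ne\emptyset\}.$$
This set is closed. Since $\operatorname{co}Q$ misses $X$, any convex combination witnessing $x\in X_Q$ gives positive weight to $x$. Thus $X_Q$ lies in the affine hull of $X\cup Q$, which has dimension at most $d-j-1+|Q|$. The pairs $(X_Q,j-|Q|)$ therefore form a finite family $\mathcal O_R$ of obstacles, with smaller largest order.

Let $K\in\mathcal F(V)$. The convex hull of a subset of $K$ lies in $V$ and misses every $X$. Subsets of $R$ are free. For nonempty $K'\subset K$ and $Q\subset R$ with $|K'|+|Q|\le j$,
$$\operatorname{co}(K'\cup Q)\cap X\ne\emptyset\iff\operatorname{co}K'\cap X_Q\ne\emptyset.$$
Consequently $K\cup R$ is free for $\mathcal O$ exactly when $K$ is free for $\mathcal O_R$. By induction, these sets $K$ form a weakly contractible space.

**Step 2. Several balls.** Let $V_1,\dots,V_s\subset U$ be open balls with disjoint closures. Let $\mathcal V$ consist of the finite subsets of $\bigcup_iV_i$ that meet every $V_i$. Taking unions identifies $\prod_i\mathcal F(V_i)$ with $\mathcal V$, so $\mathcal V$ is contractible.

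Let $M_i$ be the space of tuples $(K_1,\dots,K_i)\in\prod_{l\le i}\mathcal F(V_l)$ whose union is free, and let $M_0$ be a point. Then $M_i$ is open in $M_{i-1}\times\mathcal F(V_i)$. By Step 1, every fibre of $M_i\to M_{i-1}$ is weakly contractible. Applying Lemma 2.2(ii) repeatedly shows that
$$M_s\cong\mathcal V\cap\mathcal F_{\mathcal O}(U)$$
is weakly contractible.

**Step 3. The whole space.** The sets $\mathcal V$ form a base of $\mathcal F(U)$. By Step 2 and Lemma 2.2(i), the inclusion $\mathcal F_{\mathcal O}(U)\to\mathcal F(U)$ is a weak homotopy equivalence. Lemma 2.1(ii) completes the induction. $\square$

**Proposition 4.2.** *For every $k\ge1$, there is an integer $q_k$ such that $\mathbb R^{k+1}$ carries a $(k,q_k)$-field.*

*Proof.* In $\mathbb R^{k+1}$, the pair $(\{0\},k)$ is an obstacle. Let $\mathcal O$ consist of this pair, and let $U=\{w:|w|<\frac1{10}\}$. By Lemma 4.2, the mapping $w\mapsto\{w\}$ on the sphere $|w|=\frac1{20}$ extends continuously over the enclosed ball, with values in $\mathcal F_{\mathcal O}(U)$. Continue it by $\{w\}$ outside that ball, and apply Lemma 4.1. $\square$

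**Theorem 4.1.** *Let $k\ge1$ and $\varepsilon>0$. Suppose that either*

(i) *$\dim C\ge2k$ and $q=2k+1$, or*

(ii) *$\dim C\ge k+1$ and $q=q_k$.*

*Then some GHLIP on $C$ with $J=0$ and $\mu=0$ has no $k$-solution. Its data satisfy (H1)–(H3) and all hypotheses of [6, Theorem 3.1] except (1.2). The mapping $A$ is $H$-Lipschitz, has at most $q$ values at each point, and satisfies*
$$T(u^*,u,v)+T(v^*,v,u)\le\varepsilon\|u-v\|,\qquad\forall(u,u^*),(v,v^*)\in\operatorname{Gr}(A).\tag{4.1}$$

*Proof.* Let $B$ be the $(k,q)$-field on $\mathbb R^d$ from Proposition 4.1 or 4.2, so that $d\le\dim C$. Choose a $d$-simplex in $C$, with barycentre $u_0$ and direction space $E_0$. Let $\Pi$ be a bounded projection of $E$ onto $E_0$. Compose $\Pi$ with a suitably scaled isomorphism $E_0\to\mathbb R^d$ to obtain $L:E\to\mathbb R^d$ such that $L(C-u_0)$ contains the closed unit ball. Note that $L\Pi=L$.

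Choose $0<\rho\le1$ with $\rho\|L\|\le2\varepsilon$, and put $B_\rho(w)=\rho B(w/\rho)$. Then
$$H(B_\rho(w),\{w\})\le\rho/4,\qquad0\notin\operatorname{co}_kB_\rho(w).$$
Define
$$A(u)=L^*B_\rho\big(L(u-u_0)\big),\qquad T(u^*,u,v)=\langle u^*,\Pi(v-u)\rangle,$$
and take $\beta(v,u)=v-u$, $\gamma=0$, $J=0$ and $\mu=0$.

The mapping $A$ is $H$-Lipschitz and factors through $L$, so (H1) holds. The trifunction $T$ is affine in $v$ and antisymmetric in $(u,v)$. It is jointly weakly sequentially continuous because $\Pi$ has finite rank. This verifies the required hypotheses.

Write $w=L(u-u_0)$ and $w'=L(v-u_0)$, and let $u^*=L^*y$ and $v^*=L^*y'$ with $y\in B_\rho(w)$ and $y'\in B_\rho(w')$. The left side of (4.1) equals
$$-\langle y-y',w-w'\rangle\le-|w-w'|^2+\tfrac\rho2|w-w'|\le\varepsilon\|u-v\|.$$

Finally, suppose that $u$ is a $k$-solution. Then some $y\in\operatorname{co}_kB_\rho(w)$ satisfies $\langle y,w'-w\rangle\ge0$ for all $|w'|\le1$. If $|w|<1$, this forces $y=0$, which is impossible. If $|w|\ge1$, the choice $w'=0$ gives $\langle y,w\rangle\le0$, whereas
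$$\langle y,w\rangle\ge|w|^2-|w|/4>0.$$
Both cases are contradictory. $\square$

**Theorem 4.2.** *For every bounded closed convex $C\subset E$ of dimension $1\le n\le\infty$ and every $q\ge1$, the bounds (1.3) hold. Moreover:*

(i) *if $n\ge q-1$, then $\kappa(C,q)=\lceil q/2\rceil$;*

(ii) *if $2\le n<\infty$ and $q\ge q_{n-1}$, then $\kappa(C,q)=n$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, put
$$k=\min\{\lfloor n/2\rfloor,\lceil q/2\rceil-1\}.$$
If $k=0$, there is nothing to prove. Otherwise $2k\le n$ and $2k+1\le q$, so Theorem 4.1(i) gives $\kappa(C,q)\ge k+1$.

If $n\ge q-1$, then $k=\lceil q/2\rceil-1$, which proves (i). Assertion (ii) follows from Theorem 4.1(ii) with $k=n-1$. $\square$

**Corollary 4.1.** *Let $k\ge1$, and let $C$ be a nonempty compact convex subset of a Hilbert space. Let $G:C\to2^C$ be $H$-continuous with nonempty compact values. If $|G(u)|\le2k$ everywhere, or if $\dim C\le k$, then $u\in\operatorname{co}_kG(u)$ for some $u\in C$.*

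*The conclusion can fail on the unit ball of $\mathbb R^{2k}$ with at most $2k+1$ values, and on the unit ball of $\mathbb R^{k+1}$ with at most $q_k$ values. For every $\varepsilon>0$, both examples can be chosen with $H$-Lipschitz constant at most $1+\varepsilon$.*

*Proof.* The case of a one-point set is trivial. Otherwise apply Theorem 3.1 with $A(u)=u-G(u)$, $T(u^*,u,v)=\langle u^*,v-u\rangle$ and $h=0$. We obtain $y\in\operatorname{co}_kG(u)$ with $\langle u-y,v-u\rangle\ge0$ for all $v\in C$. Taking $v=y$ gives $y=u$.

For the examples, let $B$ be either of the fields above, and put $G(u)=u-tB(u)$ with $0<t\le1$. For $|u|\le1$, every point of $G(u)$ has norm at most $(1-t)+t/4\le1$. The Lipschitz constant of $G$ is at most $1+t\operatorname{Lip}(B)$, which is at most $1+\varepsilon$ for small $t$. Finally, $u\in\operatorname{co}_kG(u)$ would imply $0\in\operatorname{co}_kB(u)$. $\square$

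**Remark 4.1.** The case $k=1$ of Corollary 4.1 recovers the results on two and three values recalled in Section 1. Theorem 4.1 shows that (1.2) cannot be relaxed to (4.1) in [6, Theorem 3.1], for any $\varepsilon>0$, on any constraint set of dimension at least two. In finite dimension $n$, this relaxation raises the number of multipliers needed from $1$ to $n$. In infinite dimension, it leaves no bound independent of $q$.

## 5 Conclusions

Under (H1)–(H3), a GHLIP whose mapping has at most $q$ values is solvable with $\min\{n,\lceil q/2\rceil\}$ multipliers, with no monotonicity assumption. This count is exact when $n\ge q-1$, and also when $n$ is finite and $q$ is sufficiently large. In all other cases, (1.3) determines the optimal count within a factor of two. Two questions remain open.

(i) Is $\kappa(C,q)=\min\{n,\lceil q/2\rceil\}$ for all $n$ and $q$? This would follow if Proposition 4.2 held with $q_k=2k+1$. Our proof gives no explicit value of $q_k$.

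(ii) For $k\ge2$ and a prescribed number of values, how large can $\inf_w\operatorname{dist}(0,\operatorname{co}_kB(w))$ be for a $(k,q)$-field $B$?
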